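# One Direction Suffices: A Simpler Proof of Sparsified Detection in Noisy Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must one find a large wavelet coefficient in order to prove that a wavelet detector fires? Faulkner, Liu and Krause stated that thresholding Haar coefficients reliably detects sparsifiable events from noisy binary sensors. Their proof outline rests on such a coefficient. We give a short, self-contained proof that never looks for one: a miss forces a large deviation of the noise along the centered event pattern itself. The proof uses only the Cauchy–Schwarz and Hoeffding inequalities and keeps the original test and constants. It covers all sparsity exponents, including some for which the required coefficient need not exist, and gives a smaller miss probability at no extra cost.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

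**General Terms:** Theory

**Keywords:** Event detection, Haar basis, binary symmetric channel, concentration

## 1. INTRODUCTION

A network of inexpensive sensors may produce far more false reports than true ones, even while an earthquake or an epidemic is under way. The total number of reports then reveals little. The event can still be detected if the true reports are concentrated in a few clusters, and a Haar basis built from a hierarchical clustering is designed to expose such concentrations [8].

The main theorem of Faulkner, Liu and Krause [3, Theorem 1] makes this precise for binary sensors. Both error rates of a simple threshold test decay exponentially in the *sparsification ratio*, the number of active sensors divided by the number of non-zero Haar coefficients.

The usual route to such a result is to locate one large coefficient by the pigeonhole principle and show that the noise cannot hide it [3, 7]. Here that route meets an obstacle. The test discards the constant basis vector, and with it part of the signal energy, while the constant in the theorem's exponent leaves no slack in Hoeffding's inequality. Following the route to its end therefore requires a finer tail bound.

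We avoid the obstacle by examining the noise along the pattern itself. In summary, our contributions are:

- A proof of the detection theorem that uses no pigeonhole step, no case distinction and no refined tail bound.
- A miss probability that is exponentially small in the number of active sensors, from the same argument.
- Two examples, independent of the proof, showing that the large coefficient can be absent and that our range of network sizes is best possible.

## 2. PROBLEM STATEMENT

**Observations.** There are $p\ge2$ sensors. Their true state is $\mathbf 0$ under $\mathcal H_0$, and a non-zero pattern $\mathbf x\in\{0,1\}^p$ under $\mathcal H_1$. Each bit is flipped independently with probability $\pi<1/2$, giving the observation $\mathbf y$. With $\theta=1-2\pi$,

$$\mathbb E[\mathbf y]=\pi\mathbf 1\ \text{ under }\mathcal H_0,\qquad \mathbb E[\mathbf y]=\pi\mathbf 1+\theta\mathbf x\ \text{ under }\mathcal H_1. \tag{1}$$

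**The Haar basis.** A hierarchical clustering of the sensors performs $p-1$ merges. The merge of clusters $c$ and $c'$ contributes a *wavelet*, the unit vector proportional to $\mathbf 1_c/|c|-\mathbf 1_{c'}/|c'|$. The wavelets and $\mathbf 1/\sqrt p$ form an orthonormal basis $\mathbf B$. Our proof needs only that $\mathbf B$ is orthonormal and contains the constant vector.

**The test.** Write $k=\|\mathbf x\|_0$ and $s=\|\mathbf B^T\mathbf x\|_0$, where $\|\cdot\|_0$ counts non-zero entries. The test of [3] declares an event if some wavelet $\mathbf b$ satisfies

$$|\mathbf b^T\mathbf y|>\tau,\qquad\text{where }\ \tau=\frac\theta2\sqrt{\frac ks}.$$

The false positive rate (FPR) is the probability of a declaration under $\mathcal H_0$. The false negative rate (FNR) is the probability of a *miss*, that is, of no declaration under $\mathcal H_1$.

## 3. DETECTING EVENTS ALONG ONE DIRECTION

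The following theorem is proved in full in the appendix.

**THEOREM 1.** *Fix $0<\alpha<\beta<1$ and $\epsilon>0$. Suppose that $\|\mathbf x\|_0=p^{1-\alpha}$, $\|\mathbf B^T\mathbf x\|_0=p^{1-\beta}$ and $\pi<1/2-\epsilon$. Then*

$$\mathrm{FPR}\le 2p\exp\left(-\frac{(1-2\pi)^2}{2}\frac{\|\mathbf x\|_0}{\|\mathbf B^T\mathbf x\|_0}\right)\quad\text{for all }p,$$

$$\mathrm{FNR}\le \exp\left(-\frac{(1-2\pi)^2}{2}\frac{\|\mathbf x\|_0}{\|\mathbf B^T\mathbf x\|_0}\right)\quad\text{for all }p\ge2^{1/\alpha}.$$

*Both bounds tend to $0$ as $p\to\infty$.*

This is Theorem 1 of [3] with two differences. The FNR bound there carries an additional factor $2p$. Also, the statement there is made as $p\to\infty$ and names no starting size, whereas we give one. The condition $p\ge2^{1/\alpha}$ says that at most half of the sensors are active. It is automatic for the patterns that [3] calls sparse ($\alpha>1/2$), since then $p>k^2\ge2k$. Sec. 4 shows that the original inequality can fail without it.

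**Why one direction suffices.** Consider the $s-1$ wavelet coordinates in which $\mathbf x$ is non-zero. On a miss, these coordinates of $\mathbf y$ lie in the cube $[-\tau,\tau]^{s-1}$, and hence within distance $\tau\sqrt{s-1}$ of the origin. Their mean lies at distance at least $\tau\sqrt{2s}$ from the origin. The noise must cover the gap, which is at least $\tau$, along the line from the mean to the origin. A single tail bound shows that this is unlikely. It does not matter how the energy is divided among the coordinates.

**A stronger bound on misses.** The gap is in fact of order $\tau\sqrt s$, which gives the following.

**COROLLARY 1.** *If $1\le\|\mathbf x\|_0\le p/2$, then*

$$\mathrm{FNR}\le\exp\left(-\frac{(1-2\pi)^2}{12}\|\mathbf x\|_0\right).$$

The exponent thus grows as $p^{1-\alpha}$, compared with $p^{\beta-\alpha}$ in [3]. At this threshold, sparsification is needed only to control false alarms.

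## 4. COMPARISON AND SHARPNESS

Nothing in this section is needed to prove Theorem 1.

**The largest-coefficient argument.** The outline in [3] treats merges of equal-sized clusters, and reaches $e^{-\tau^2}$ where the theorem has $e^{-2\tau^2}$. Both points are easily mended. Its central step asserts that some wavelet has mean response at least $2\tau$, which is meant to come from

$$|\mathbf b^T\mathbf x|\ge\sqrt{k/s}. \tag{2}$$

The constant vector carries energy $k^2/p$, so the pigeonhole principle gives only

$$\max_{\mathbf b}\,(\mathbf b^T\mathbf x)^2\ge \frac{k(1-k/p)}{s-1}. \tag{3}$$

Eq. (3) implies Eq. (2) exactly when $ks\le p$, that is, when $\alpha+\beta\ge1$. In that special case the outline can be completed at about the length of our proof. In general, Eq. (2) is false.

**PROPOSITION 1.** *For each integer $n\ge4$ there are a Haar basis and a pattern with $p=n^5$, $k=n^4$ and $s=n^2$ (so $\alpha=1/5$ and $\beta=3/5$) such that every wavelet satisfies $|\mathbf b^T\mathbf x|<\sqrt{k/s}-1/4$.*

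The factor $2p$ in [3] cannot absorb this shortfall. Here $\tau=\theta n/2$, so Hoeffding's inequality applied to any one wavelet gives at best

$$e^{-2\theta^2(n/2-1/4)^2}=e^{-2\tau^2}\cdot e^{\theta^2(n/2-1/8)},$$

and the last factor eventually exceeds every power of $p$.

One repair is to combine Eq. (3) with the Kearns–Saul inequality [1, 6], which multiplies Hoeffding's exponent by $\operatorname{artanh}(\theta)/\theta$. This recovers the stated bound once

$$2\sqrt{1-p^{-\alpha}}-1\ge\sqrt{\theta/\operatorname{artanh}\theta}.$$

That repair needs a more delicate inequality, and a starting size that grows without bound as $\pi\to1/2$. Our proof needs neither, and it dispenses with Eq. (3) as well.

**Bounds for small networks.** Some condition on $p$ is necessary. Take $p=100$, $k=99$ and $\pi=10^{-3}$, and let the last merge join the active sensors to the inactive one. Then $s=2$, $0<\alpha<\beta<1$ and $\tau>3$. With probability at least $0.9$ no bit is flipped, so all wavelet responses are below $1$ in absolute value and the event is missed. Yet $2pe^{-2\tau^2}<10^{-8}$.

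The same failure occurs at every density above one half.

**PROPOSITION 2.** *For each $q\in(1/2,1)$ there is a $\pi\in(0,1/2)$ such that, for all large $p$, some Haar basis and some pattern with $k=\lceil qp\rceil$ and $s=2$ have $\mathrm{FNR}>2pe^{-2\tau^2}$.*

Since $p^\alpha=p/k$, the constant $2$ in our condition $p^\alpha\ge2$ cannot be lowered, even for the weaker FNR bound stated in [3].

## 5. RELATED WORK

**Sparse detection.** Singh, Nowak and Calderbank [8] studied this basis and the maximum-coefficient test under Gaussian noise. Sharpnack, Krishnamurthy and Singh [7] treated spanning tree wavelets and wrote out the pigeonhole argument. Their statistic uses every basis element, so the obstacle of Sec. 4 does not appear in their argument. The binary-channel theorem is due to Faulkner, Liu and Krause [3], and our bound on false alarms is their argument with the full Hoeffding constant. The subject is also treated in the dissertation [2]; our comparison is with the outline in [3], the only argument for the theorem that we have seen. The second theorem of [3] concerns a random model for $\mathbf x$, and we neither use nor reprove it.

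**Concentration and separation.** Lemma 1 below is Hoeffding's inequality [5], with its standard proof. Its refinement for biased bits is due to Kearns and Saul [6], with a complete proof by Berend and Kontorovich [1]. Bounding the probability of a convex set by that of an enclosing half-space is the classical Chernoff method [9, Lemma 6.1], and Euclidean separation is an established tool in testing [4]. Correlating with the signal is the familiar matched filter. Our contribution is to apply these ideas, through the centered pattern, to the analysis of the test in [3]. The test itself does not use that direction.

## 6. CONCLUSIONS

The detection theorem of Faulkner, Liu and Krause follows from one observation: an error of either kind requires noise of size at least $\tau$ along a direction known in advance. For a false alarm the direction is one of the wavelets, and for a miss it is the centered pattern. This removes the need for a large coefficient, covers all $0<\alpha<\beta<1$ at once, and improves the miss probability. The argument applies unchanged to any orthonormal basis that contains the constant vector.

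## APPENDIX

### A. The detection theorem

Under either hypothesis, let $\mathbf w=\mathbf y-\mathbb E[\mathbf y]$ denote the noise.

**LEMMA 1** (Hoeffding). *For a fixed unit vector $\mathbf v$ and $t\ge0$, $\ \mathbb P[\mathbf v^T\mathbf w\ge t]\le e^{-2t^2}$.*

*Proof.* Let $r=\mathbb E[y_i]$ and $\varphi(\lambda)=\log\mathbb E[e^{\lambda w_i}]=\log(1-r+re^\lambda)-r\lambda$. Then $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\rho(1-\rho)\le1/4$, where $\rho=re^\lambda/(1-r+re^\lambda)$. So $\varphi(\lambda)\le\lambda^2/8$. By Markov's inequality and independence,

$$\mathbb P[\mathbf v^T\mathbf w\ge t]\le e^{-4t^2}\prod_i\mathbb E\left[e^{4tv_iw_i}\right]\le e^{-4t^2+2t^2}.\qquad\square$$

**Proof of Theorem 1.** Under $\mathcal H_0$, each wavelet has $\mathbf b^T\mathbf y=\mathbf b^T\mathbf w$, because $\mathbf b\perp\mathbf 1$. Lemma 1 and a union bound over the vectors $\pm\mathbf b$ give $\mathrm{FPR}\le2pe^{-2\tau^2}$.

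Under $\mathcal H_1$, let $\mathbf u$ be the unit vector along $\mathbf x-\frac kp\mathbf 1$. Since $\mathbf u\perp\mathbf 1$ and $k/p=p^{-\alpha}\le1/2$, Eq. (1) gives

$$\mathbb E[\mathbf u^T\mathbf y]=\theta\,\mathbf u^T\mathbf x=\theta\sqrt{k(1-k/p)}\ge\theta\sqrt{k/2}=\tau\sqrt{2s}.$$

Centering $\mathbf x$ removes its non-zero constant coefficient and changes no other, so $\mathbf u$ is a combination of $s-1$ wavelets. On a miss, Cauchy–Schwarz over these wavelets gives

$$\mathbf u^T\mathbf y=\sum_{\mathbf b}(\mathbf b^T\mathbf u)(\mathbf b^T\mathbf y)\le\tau\sqrt{s-1}.$$

A miss therefore forces

$$-\mathbf u^T\mathbf w\ge\tau\left(\sqrt{2s}-\sqrt{s-1}\right)\ge\tau, \tag{4}$$

where the last step holds because $(\sqrt{s-1}+1)^2\le2(s-1)+2$. By Lemma 1, $\mathrm{FNR}\le e^{-2\tau^2}$.

Finally, $2\tau^2=\theta^2k/(2s)\ge2\epsilon^2p^{\beta-\alpha}$, so these are the stated bounds and both tend to $0$. $\square$

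**Proof of Corollary 1.** Eq. (4) used only $1\le k\le p/2$. Its middle term is at least $t=(\sqrt2-1)\tau\sqrt s$, and $2t^2=(3-2\sqrt2)\theta^2k/2\ge\theta^2k/12$. Apply Lemma 1. $\square$

### B. The examples

**Proof of Proposition 1.** Put $N=p-k$ and $f(K)=NK/(N+K)$, so that $0<f'\le1$ for $K\ge0$. Let

$$\Delta=\frac{f(k)}{s-1}=\frac{n^3}{n+1}>1.$$

For $0\le j\le s-1$, let $K_j$ be the least non-negative integer with $f(K_j)\ge j\Delta$. Then $K_0=0$, $K_{s-1}=k$ and $0\le f(K_j)-j\Delta<1$. Hence

$$0<f(K_j)-f(K_{j-1})<\Delta+1<n^2-n+2\le(n-1/4)^2.$$

Merge the $N$ inactive sensors into one cluster, and the active sensors into $s-1$ clusters of sizes $K_j-K_{j-1}$. All these merges have coefficient zero. Now attach the active clusters, in order, to the cluster containing the inactive sensors.

A merge of clusters with sizes $a,a'$ and active fractions $r,r'$ has squared coefficient $\frac{aa'}{a+a'}(r-r')^2$. For the $j$-th attachment this equals

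$$\frac{N^2(K_j-K_{j-1})}{(N+K_j)(N+K_{j-1})}=f(K_j)-f(K_{j-1}).$$

So exactly $s-1$ wavelet coefficients are non-zero, each smaller than $n-1/4$ in absolute value. The constant coefficient brings the count to $s$. $\square$

**Proof of Proposition 2.** Choose $\theta\in(0,1)$ with $2q(1-\theta^2)>1$, and set $\pi=(1-\theta)/2$. Let the last merge join the active set to its complement. Then $s=2$ and $2\tau^2=\theta^2qp/4+O(1)$.

Let $P$ be the law of $\mathbf y$ under $\mathcal H_1$. Let $Q$ be its law when the error rate is raised to $\pi'=\pi+\theta/4$, which halves $\theta$ in Eq. (1). The threshold $\tau$ is kept fixed.

Under $Q$, the mean response of the last wavelet has absolute value $\frac\theta2\sqrt{k(1-k/p)}\le\tau\sqrt{2(1-q)}$, and every other wavelet has mean response zero. Since $2(1-q)<1$ and $\tau^2$ grows linearly in $p$, Lemma 1 and a union bound give $Q[\text{miss}]\to1$.

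By the law of large numbers for the flips, $\frac1p\log\frac{Q(\mathbf y)}{P(\mathbf y)}$ converges in $Q$-probability to

$$D=\pi'\log\frac{\pi'}{\pi}+(1-\pi')\log\frac{1-\pi'}{1-\pi}.$$

Consequently $\mathrm{FNR}=P[\text{miss}]\ge e^{-Dp-o(p)}$.

As a function of $\pi'$, $D$ and its derivative vanish at $\pi$, and its second derivative on $[\pi,1/2]$ is at most $1/(\pi(1-\pi))=4/(1-\theta^2)$. Therefore

$$D\le\frac{\theta^2}{8(1-\theta^2)}<\frac{\theta^2q}{4}.$$

Since $2pe^{-2\tau^2}=e^{-\theta^2qp/4+o(p)}$, the FNR exceeds it for all large $p$. $\square$
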